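# Off-policy Evaluation under Unknown Factored Dynamics at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

How much logged data is needed to evaluate a policy in a factored MDP whose dependency graph is unknown? Hallak, Schnitzler, Mann and Mannor (2015) gave a bound under three assumptions that let a greedy search find the graph. We remove all three, and with them the error floor of their bound. In their place we ask that the data cover unions of two parent sets, and we show that coverage of smaller sets does not suffice. For $D$ variables, in-degree $m$, coverage coefficient $\psi$ and small normalized error $\epsilon$, the optimal number of trajectories is $\Theta(\psi Dm\ln D/\epsilon^2)$. The horizon and the size of the transition tables appear only in a term of order $1/\epsilon$, which we determine up to the alphabet size and logarithms. Our algorithm runs in polynomial time for fixed $m$.

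## 1 Introduction

A new decision policy must often be judged from the logs of an old one, because trying it is costly or unsafe. When the state has many variables, the logs contain almost none of the states that the new policy would reach. Factored MDPs (FMDPs) make extrapolation possible, since each variable evolves according to a few parents. The parents, however, are rarely known.

Hallak et al. (2015) analyzed this problem for their greedy algorithm G-SCOPE. Suppose there are $D$ variables with $\Gamma$ values and at most $m$ parents each, $A$ actions and horizon $T$, and let $\psi$ measure the mismatch between the two policies. Their theorem makes three assumptions on the influence of parents and non-parents, and its error has a floor that does not shrink with more data. When the floor is zero, it guarantees error $\epsilon T$ from
$$\tilde O\big(\psi\, m^2T^3D^3A\Gamma^{m+2}/\epsilon^3\big)$$
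trajectories, with a further requirement that grows as the inverse of the failure probability. Later likelihood-based bounds have the rate $\epsilon^{-2}$, but multiply it by the number of model parameters, $DA\Gamma^{m+1}$.

We show that the leading term need not depend on the number of parameters, but must depend on the number of possible graphs. Our contributions are:

- an algorithm that makes no assumption on influences, has no error floor, and needs
$$O\big(\psi Dm\ln D/\epsilon^2\big)+\tilde O\big(\psi TDA\Gamma^{m+1}/\epsilon\big)$$
trajectories, where the first term becomes $O(\psi/\epsilon^2)$ if the graph is known (Theorem 1);
- lower bounds that match the first term up to a constant, and the second up to $\Gamma$ and logarithms (Theorem 2), with a proof that coverage of smaller sets does not suffice (Proposition 1);
- a sharper guarantee under the hypotheses of Hallak et al. themselves (Theorem 3).

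Section 2 gives the setting and earlier work, Section 3 the algorithm, and Section 4 the results. Section 5 discusses what remains open. All proofs are in the appendices.

## 2 Background

### 2.1 Off-Policy Evaluation

An MDP starts from $X_0\sim\rho$. At each time $t=0,\dots,T-1$ a policy draws an action $a_t$, a reward with mean $R(Z_t)\in[0,1]$ is paid, where $Z_t=(X_t,a_t)$, and $X_{t+1}$ is drawn. Policies are Markov and may depend on $t$.

We observe $H$ independent trajectories of an unknown behavior policy $\pi_b$. We wish to estimate the value $\nu=\mathbb E_\pi\sum_{t<T}R(Z_t)$ of a target policy $\pi$. As in Hallak et al., $\rho$, $R$ and $\pi$ are known. They need not have any structure. For a function $f$ of the state and action, write
$$\langle f\rangle_\pi=\mathbb E_\pi\sum_{t<T}f(Z_t),\qquad \langle f\rangle_b=\mathbb E_{\pi_b}\sum_{t<T}f(Z_t).$$

### 2.2 Factored MDPs

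States lie in $\Gamma^D$. We use $\Gamma\ge2$ and $A$ for both the sets and their sizes. For $z=(x,a)$ and $U\subseteq[D]$, the pair $z_U=(x(U),a)$ is a *$U$-cell*. A *table on $U$* is a conditional distribution $p(y|z)$ on $\Gamma$ that depends only on $z_U$.

**Definition 1.** An MDP is an FMDP of in-degree $m$ if $\Pr(X_{t+1}=x'\mid Z_t=z)=\prod_iP_i(x'(i)|z)$, where each $P_i$ is a table on a parent set $\Phi_i$ with $|\Phi_i|\le m$.

The *coverage coefficient* of $U$ is
$$\psi(U)=\max_{c}\frac{\langle 1\{z_U=c\}\rangle_\pi}{\langle 1\{z_U=c\}\rangle_b},\qquad 0/0=0 .$$
The coefficients of Hallak et al. are $\psi_i=\psi(\Phi_i)$.

We write $w\cdot p=\sum_yw(y)p(y)$ and $h^2(p,q)=\sum_y(\sqrt{p(y)}-\sqrt{q(y)})^2$. When applied to tables, both are functions of $z$.

### 2.3 Previous Work

Structure learning in FMDPs has mostly been studied with online exploration (Strehl et al., 2007; Rosenberg & Mansour, 2021). Those works test candidate parent sets against each other on their unions, an idea that our coverage assumption reflects. The closest offline result for unknown structure that we know of is that of Hallak et al.

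Uehara & Sun (2021) analyze offline policy optimization by maximum likelihood, and treat FMDPs with known parents under factor-wise coverage. Wang et al. (2024) give horizon-free, variance-dependent bounds for general model classes, under a coverage coefficient different from the time-averaged one above. In both works the log-size of the model class multiplies $\epsilon^{-2}$. Sharper evaluation bounds are known for tabular and linear MDPs (Ren et al., 2021; Duan & Wang, 2020). They need coverage of the whole state or of a given feature map.

Our method borrows several ideas:

- Correcting a fitted model with weighted residuals is the principle of doubly robust evaluation (Jiang & Li, 2016) and of balancing weights (Hirshberg & Wager, 2021).
- Estimating a linear functional over a union of convex sets from pairwise estimates goes back to Cai & Low (2004). We use the max–min form of Juditsky & Nemirovski (2018).
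- Down-weighting samples until moment constraints hold comes from robust statistics (Diakonikolas et al., 2016).

The difficulty here is that the value is a nonlinear function of $D$ tables, there are exponentially many graphs, and the fitted model may visit cells that the data do not cover.

## 3 Algorithm

For each $i$ the algorithm receives a family $\mathcal C_i$ of candidate parent sets of size at most $m$. Let $\Lambda=\sum_i\ln|\mathcal C_i|$. With no prior knowledge, $\mathcal C_i$ contains all such sets and $\Lambda\le Dm\ln(eD/m)$. With a known graph, $\Lambda=0$.

We call the algorithm PCE, for Pairwise Corrected Evaluation. It splits the data into three parts of $n=\lfloor H/3\rfloor$ trajectories. We write $\langle f\rangle_k$ for the average of $\sum_{t<T}f(Z_t)$ over part $k$. Given $\psi,\epsilon,\delta$, set
$$\iota=\ln\frac{HTDA\Gamma^{m+1}}{\delta},\quad \kappa=A\Gamma^{m+1}\iota,\quad B=\Big\lceil\log_4\frac1\epsilon\Big\rceil,\quad \eta=\frac\epsilon B,\quad \beta=\frac\epsilon\psi,\quad \xi=\frac{\eta}{DA\Gamma^{m+1}} .$$

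**Step 1: fit a pilot model (part 1).** For $S\in\mathcal C_i$, let $N(c)$ count the visits to the $S$-cell $c$. Let $\hat p_{i,S}$ be the empirical table of variable $i$ on $S$, uniform on unvisited cells. Let $\ell_i(p)$ be the log-likelihood of the observed transitions of variable $i$, and let $Q_i$ be the $\hat p_{i,S}$ with the largest log-likelihood. Keep the candidates
$$\mathcal S_i=\{S\in\mathcal C_i:\ \ell_i(\hat p_{i,S})\ge\ell_i(Q_i)-3\kappa\}.$$
For $S\in\mathcal S_i$, let $\mathcal B_{i,S}$ be the polytope of tables $p$ on $S$ such that
$$N(c)\Big(\sqrt{p(y|c)}-\sqrt{\hat p_{i,S}(y|c)}\Big)^2\le\iota\quad\text{for all }c,y.$$
Put $e_{i,S}(z)=\min\{2,\Gamma\iota/N(z_S)\}$. Then $h^2(p,\hat p_{i,S})\le e_{i,S}$ for all $p\in\mathcal B_{i,S}$.

**Step 2: linearize the value (simulation only).** Let $\mathbb Q$ be the law of a trajectory of $\pi$ in the model $(Q_i)$, and let $G=\frac1T\sum_{t<T}R(Z_t)$. Reveal a trajectory one variable at a time. Let $V$ be the expectation of $G$ when the revealed history is continued with $Q$ and $\pi$. Let $g_{t,i}(y)\in[-1,1]$ be the change in $V$ on revealing $X_{t+1}(i)=y$. It is a function of the preceding history, and $g_{t,i}\cdot Q_i=0$. For a trajectory, define
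$$F_i(p)=\sum_{t<T} g_{t,i}\cdot p(\cdot|Z_t),\qquad K_{i,S}=2\sum_{t<T}\big[e_{i,S}+h^2(\hat p_{i,S},Q_i)\big](Z_t).$$

Draw a sufficiently large constant times $(TD/\xi)^2\kappa$ trajectories from $\mathbb Q$, and write $\hat{\mathbb E}$ for their average. Give each a weight $\omega\in[0,1]$ by solving the linear program
$$\text{maximize }\hat{\mathbb E}\,\omega\quad\text{subject to}\quad\hat{\mathbb E}[\omega K_{i,S}]\le5\eta/D\ \text{ for all } i \text{ and } S\in\mathcal S_i. \tag{1}$$
Define the linear functional $\hat\theta_i(p)=\hat{\mathbb E}[\omega F_i(p)]$. Here each $g_{t,i}(y)$ is replaced by a Monte Carlo estimate, with enough rollouts that all estimates are within $\epsilon/(TD)$ with probability $1-\delta$.

**Step 3: correct each variable (parts 2 and 3).** Let $\bar Q_i=Q_i+1/(n\Gamma)$. For each ordered pair $(S,S')\in\mathcal S_i^2$, find $p\in\mathcal B_{i,S}$ and $p'\in\mathcal B_{i,S'}$ that minimize
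$$\Big\langle\max_{w\in[-\psi,\psi]^\Gamma}\big\{w\cdot(p-p')-\beta\,w^2\cdot\bar Q_i\big\}\Big\rangle_2-\hat\theta_i(p)+\hat\theta_i(p'). \tag{2}$$
The inner maximizer $w=w_{p,p'}(z,y)$ is $(p-p')/(2\beta\bar Q_i)$ clipped to $[-\psi,\psi]$. With this $w$, set
$$\Xi_i(S,S')=\hat\theta_i(p)+\frac1n\sum_{\text{part }3}\sum_{t<T}\big[w(Z_t,X_{t+1}(i))-(w\cdot p)(Z_t)\big]+\frac\beta2\langle w^2\cdot\bar Q_i\rangle_3 .$$

**Output.**
$$\tilde\nu=T\Big(\hat{\mathbb E}G+\sum_i\tilde\theta_i\Big),\qquad\tilde\theta_i=\max_{S\in\mathcal S_i}\min_{S'\in\mathcal S_i}\Xi_i(S,S').$$

PCE never commits to a graph. Linearization splits the search over graphs into $D$ separate searches. Program (1) removes simulated trajectories on which the plausible tables disagree too much. Program (2) yields an estimate that is not too small if $S$ is the true parent set, and not too large if $S'$ is.

## 4 Analysis

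We make a single assumption.

**Assumption 1 (Pairwise coverage).** For every $i$, we have $\Phi_i\in\mathcal C_i$, and $\psi(\Phi_i\cup S)\le\psi$ for all $S\in\mathcal C_i$.

With no prior knowledge, this holds whenever all sets of at most $2m$ variables have coefficient at most $\psi$. The whole state need not be covered. With a known graph, it reduces to $\max_i\psi_i\le\psi$. The number $2m$ cannot be lowered.

**Proposition 1.** Let $D\ge2m+2$, $A\ge3$ and $T\ge2$. There are two FMDPs of in-degree $m$ with the same $\rho,R,\pi,\pi_b$ and the same data distribution, whose values differ by $(T-1)/4$. In both, $\psi(U)\le4$ for all $|U|\le2m-1$.

So no bound in terms of the $\psi_i$ alone can hold without further assumptions. Our main result is the following.

**Theorem 1.** There is an absolute constant $C_0$ with the following property. Suppose Assumption 1 holds, $\epsilon,\delta\in(0,1/2]$, and
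$$H\ \ge\ C_0\,\psi\left(\frac{\Lambda+\ln(1/\delta)}{\epsilon^2}+\frac{TDA\Gamma^{m+1}\,\iota\,\ln(1/\epsilon)}{\epsilon}\right). \tag{3}$$
Then PCE, run with $\epsilon$ and $\delta$ divided by an absolute constant, satisfies $|\tilde\nu-\nu|\le\epsilon T$ with probability at least $1-\delta$. Its running time is polynomial in $H,T,D,A,\Gamma^m$ and $\max_i|\mathcal C_i|$.

The user need not know $\psi$, since the largest value allowed by (3) can be used.

The proof has four parts. A simulation lemma writes the error of the pilot model as a sum of $D$ linear functionals whose variances add up to a constant. A likelihood argument bounds the Hellinger error of every retained table. We then show that the simulated functionals are accurate to second order in that error. Finally, a single martingale over all variables controls the corrections, at the cost of a union bound over graphs.

Both terms of (3) are needed.

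**Theorem 2.** There are absolute constants $c_0,C_0>0$ with the following property. Let $m\ge2$, $A\ge3$, $T\ge2$, $\psi\ge C_0$, $D\ge C_0(m^2+\ln A)$ and $\epsilon\le c_0$. Suppose an estimator has error at most $\epsilon T$ with probability $3/4$ on every instance of in-degree $m$ in which $\psi(U)\le\psi$ for all $|U|\le2m$.

(a) Even if it is given $\pi_b$, it needs $H\ge c_0\,\psi Dm\ln D/\epsilon^2$.

(b) If it is not given $\pi_b$, and $\psi T\ge C_0\ln^2(DA\Gamma^m)$, it needs $H\ge c_0\,\psi TDA\Gamma^m/\big(\epsilon\ln^2(DA\Gamma^m)\big)$.

In this range and at constant confidence, the minimax sample size is therefore $\Theta(\psi Dm\ln D/\epsilon^2)$ for small $\epsilon$. Under the condition in (b) and for a fixed alphabet, (3) is optimal up to logarithms for every $\epsilon\le c_0$.

Assumption 1 and the assumptions of Hallak et al. do not imply one another, so we also treat their setting. Let $P^b_i(\cdot|z_U)$ be the law of $X_{t+1}(i)$ given the $U$-cell of $Z_t$, under $\pi_b$ and for a uniform $t$. For $z$ reachable under $\pi_b$, define the influence
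$$I_i(j|\Psi;z)=\|P_i^b(\cdot|z_{\Psi\cup\{j\}})-P_i^b(\cdot|z_\Psi)\|_1 .$$
Their three assumptions imply the following one.

**Assumption 2 (Hallak et al.).** Each $i$ has a set of strong parents $\Phi_i^s\subseteq\Phi_i$ such that, for all $\Psi\subseteq\Phi_i$:

1. If $\Phi_i^s\not\subseteq\Psi$, some $k\in\Phi_i^s\setminus\Psi$ has $\min_zI_i(k|\Psi;z)\ge C_1+\max_{j\notin\Phi_i,\,z}I_i(j|\Psi;z)$.
2. If $\Phi_i^s\subseteq\Psi$ and $j\notin\Phi_i$, then $I_i(j|\Psi;z)\le C_2$.
3. If $\Phi_i^s\subseteq\Psi$ and $j,k\in\Phi_i\setminus\Psi$ satisfy $I_i(j|\Psi;z)\ge I_i(k|\Psi;z)$, then $I_i(k|\Psi\cup\{j\};z)\le I_i(j|\Psi;z)+C_3$.

**Theorem 3.** Suppose Assumption 2 holds with $C_1>C_2\ge0$, $C_3\ge0$ and $m<D$. Let $\lambda=\Gamma+\ln(D^2A(2\Gamma)^{m+1}/\delta)$ and $H>32A\Gamma^m\lambda/(C_1-C_2)^2$. With probability at least $1-2\delta$, a greedy algorithm running in time polynomial in $H,T,D,A,\Gamma$ returns a model whose value satisfies
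$$|\tilde\nu-\nu|\le T^2\Big(D(mC_2+m^2C_3)+(4m+1)\sum_i\sqrt{32\psi_iA\Gamma^m\lambda/H}\Big).$$
If all parents are strong, the same event gives the exact graph. Theorem 1 then applies to fresh trajectories with $\Lambda=0$ and $\psi=\max_i\psi_i$.

The floor here is the one in the theorem of Hallak et al. The sample size needed to come within $\epsilon T$ of it is smaller by a factor $TD\Gamma/\epsilon$, up to logarithms. When all parents are strong, the leading term falls to $\psi\ln(1/\delta)/\epsilon^2$.

## 5 Discussion

Not knowing the tables costs $1/\epsilon$ trajectories per entry, up to coverage, horizon and logarithms, because their errors can be corrected to first order. Not knowing the graph costs $1/\epsilon^2$ per bit of its description, because parents too weak to detect can all bias the value in the same direction.

Several questions remain. The bounds on the lower-order term differ by $\Gamma$ and logarithms. Theorem 2(b) uses time-dependent policies, although Theorem 2(a) and Proposition 1 use stationary ones. Theorem 2 does not cover $m=1$. Without prior knowledge PCE takes time $D^{O(m)}$, so it is slower than G-SCOPE. Our results are theoretical, and we have not optimized constants.

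## A List of Notations

| Notation | Meaning |
|---|---|
| $\mathbb P,\ \mathbb Q$ | Trajectory laws of $\pi$ in the true and pilot models |
| $r$ | $T\kappa/n$, the scale of the squared estimation error |
| $\theta_i(p)$ | $\mathbb E_{\mathbb P}F_i(p)$, the functional that $\hat\theta_i$ estimates |
| $\Delta$ | $\sum_i\langle h^2(P_i,Q_i)\rangle_\pi$ |
| $\sigma^2$ | $\sum_{t,i}g_{t,i}^2\cdot Q_i(\cdot\mid Z_t)$, a function of the trajectory |
| $s_i$ | $\mathbb E_{\mathbb P}\sum_tg_{t,i}^2\cdot P_i(\cdot\mid Z_t)$ |
| $\mathcal B_i$ | The union of the $\mathcal B_{i,S}$ over $S\in\mathcal S_i$ |

## B Proof of Main Theorem & Supporting Lemmas

Throughout, $O(\cdot)$ hides absolute constants. We use the following elementary facts, for numbers $a,a'\ge0$, distributions $p,q$, and $|g|\le1$:
$$a\le2a'+2(\sqrt a-\sqrt{a'})^2,\qquad (a-4a')_+\le2(\sqrt a-\sqrt{a'})^2, \tag{4}$$
$$\|p-q\|_1\le2h(p,q),\qquad|g\cdot(p-q)|\le2h(p,q)\sqrt{g^2\cdot q}+h^2(p,q). \tag{5}$$
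The last follows from $p-q=2\sqrt q(\sqrt p-\sqrt q)+(\sqrt p-\sqrt q)^2$ and Cauchy–Schwarz.

For $X\in[0,1]$ we have $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$ and $\mathbb Ee^X\le e^{2\mathbb EX}$. Apply this to the independent trajectory sums of a fixed $f\ge0$. With probability at least $1-2e^{-3\kappa}$,
$$\langle f\rangle_b\le2\langle f\rangle_k+6r\|f\|_\infty\quad\text{and}\quad\langle f\rangle_k\le2\langle f\rangle_b+6r\|f\|_\infty. \tag{6}$$

Note that $|\mathcal C_i|\le(D+1)^m\le e^\kappa$ and $De^{-\kappa}\le\delta$. For large $C_0$, condition (3) gives
$$352\,\psi r\le\eta/D\qquad\text{and}\qquad \frac{\Lambda+\ln(1/\delta)}{\beta n}\le\epsilon. \tag{7}$$

### B.1 The Simulation Lemma

The first lemma is a known chain rule for the Hellinger distance (Jayram, 2009). We include a proof.

**Lemma 1.** $h^2(\mathbb P,\mathbb Q)\le20\Delta$.

*Proof.* Under $\mathbb P$, let $Y$ be the running product of the ratios $\sqrt{Q_i/P_i}$ at the revealed values. The convex function $\varphi(y)=\frac14(3-y)_+^2-1$ satisfies $\varphi(1)=0$ and $\varphi(y)\ge1-y$. Hence
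$$h^2(\mathbb P,\mathbb Q)=2\mathbb E(1-Y_{\rm end})\le2\mathbb E\varphi(Y_{\rm end}).$$

Consider a step with local distance $h^2=h^2(P_i,Q_i)(Z_t)$. It multiplies $Y$ by a factor $u$ with $\mathbb Eu=1-h^2/2$ and $\mathbb E(u-1)^2\le h^2$. If $Y\le6$, the bounds $y|\varphi'(y)|\le9/8$ and $\varphi''\le1/2$ show that the mean increase of $\varphi(Y)$ is at most $10h^2$. If $Y>6$, it is at most $\frac94\Pr(u<1/2)\le9h^2$. Sum over the steps. ∎

The next lemma refines the usual simulation lemma by a total variance argument, in the spirit of Ren et al. (2021) and Wang et al. (2024). We apply it one variable at a time.

**Lemma 2.** We have $\nu/T=\mathbb E_{\mathbb Q}G+\sum_i\theta_i(P_i)$. Moreover,
$$\sum_is_i=O(1+\Delta),\qquad \mathbb E_{\mathbb Q}(\sigma^2-B)_++\mathbb E_{\mathbb P}(\sigma^2-B)_+=O(4^{-B}+\Delta).$$

*Proof.* The process $V\in[0,1]$ starts at $\mathbb E_{\mathbb Q}G$ and ends at $G$. Under $\mathbb P$, revealing $X_0$ or an action changes it by zero on average, and revealing $X_{t+1}(i)$ changes it by $g_{t,i}\cdot P_i$ on average. This gives the identity.

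Under $\mathbb Q$, $V$ is a martingale. So from any history, the remaining terms of $\sigma^2$ have expected sum at most $1/4$. Each term is known before its variable is revealed. Stop at the term that takes the partial sum above an integer $k$, and apply Markov's inequality to the remaining terms, including that one. This gives $\mathbb Q(\sigma^2>k+1)\le\frac14\mathbb Q(\sigma^2>k)$. Therefore $\mathbb Q(\sigma^2>k)\le4^{-k}$, which proves the bound under $\mathbb Q$.

Under $\mathbb P$, write $g=g_{t,i}$ and $h^2=h^2(P_i,Q_i)(Z_t)$. Since $g\cdot Q_i=0$, (5) gives $|g\cdot P_i|\le\frac18g^2\cdot Q_i+9h^2$. By (4), the mean increase of $V^2$ at this step is
$$g^2\cdot P_i+2V\,g\cdot P_i\ \ge\ \tfrac14\,g^2\cdot Q_i-19h^2 .$$
At the other steps it is nonnegative. So from any history, the expected remainder of $\sigma^2$ is at most $4$ plus $76$ times the expected remaining sum of the $h^2$.

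From the start, this gives $\mathbb E_{\mathbb P}\sigma^2\le4+76\Delta$, and (4) gives $\sum_is_i\le2\mathbb E_{\mathbb P}\sigma^2+2\Delta$. From the term that crosses $B$, it gives
$$\mathbb E_{\mathbb P}(\sigma^2-B)_+\le4\,\mathbb P(\sigma^2>B)+76\Delta.$$
Finally, $\mathbb P(\sigma^2>B)\le2\cdot4^{-B}+40\Delta$ by (4) and Lemma 1. ∎

### B.2 Bounding the Hellinger Error of the Retained Tables

This is the standard likelihood argument (Zhang, 2006).

**Lemma 3.** With probability $1-O(\delta)$, the following hold for all $i$.

(i) $\Phi_i\in\mathcal S_i$ and $P_i\in\mathcal B_{i,\Phi_i}$.

(ii) $\langle h^2(p,P_i)\rangle_b\le88r$ for all $p\in\mathcal B_i$, including $p=Q_i$.

(iii) $\mathbb E_{\mathbb P}K_{i,S}\le\eta/D$ for all $S\in\mathcal S_i$, and $\Delta\le\eta$.

*Proof.* The values of variable $i$ that follow the successive visits to a $\Phi_i$-cell can be realized as an initial segment of an i.i.d. sequence. For its first $N$ terms, the empirical frequency $\hat a$ of a symbol of probability $a$ satisfies $N(\sqrt{\hat a}-\sqrt a)^2\le N\,\mathrm{kl}(\hat a,a)\le\iota$, except with probability $2e^{-\iota}$, by Chernoff's bound. A union bound over $i$, cells, symbols and $N\le nT$ shows that $P_i$ obeys the constraints that define $\mathcal B_{i,\Phi_i}$.

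The pair $(\hat p_{i,S},e_{i,S})$ is determined by $S$ and an array of counts. It therefore lies in a fixed class of size at most $|\mathcal C_i|(nT+1)^{A\Gamma^{m+1}}\le e^{2\kappa}$. For a fixed member $(p,e)$ of this class, both
$$\exp\big(\ell_i(p)-\ell_i(P_i)\big)\quad\text{and}\quad\exp\tfrac12\big(\ell_i(p)-\ell_i(P_i)+n\langle h^2(p,P_i)\rangle_1\big)$$
are final values of supermartingales that start at $1$. So with probability $1-O(\delta)$, for every $i$ and every member,
$$\ell_i(p)\le\ell_i(P_i)+3\kappa,\qquad n\langle h^2(p,P_i)\rangle_1\le\ell_i(P_i)-\ell_i(p)+6\kappa,$$
and (6) holds for $f=h^2(p,P_i)+e\le4$.

The first inequality gives $\ell_i(\hat p_{i,\Phi_i})\ge\ell_i(P_i)\ge\ell_i(Q_i)-3\kappa$, which completes (i).

For $S\in\mathcal S_i$ we have $\ell_i(\hat p_{i,S})\ge\ell_i(Q_i)-3\kappa\ge\ell_i(P_i)-3\kappa$. Also $n\langle e_{i,S}\rangle_1\le\kappa$. Thus $f_{i,S}=h^2(\hat p_{i,S},P_i)+e_{i,S}$ satisfies $n\langle f_{i,S}\rangle_1\le10\kappa$, and (6) gives $\langle f_{i,S}\rangle_b\le44r$. Since $h^2(p,P_i)\le2f_{i,S}$ on $\mathcal B_{i,S}$, (ii) follows.

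The function $f_{i,S}$ depends only on the $(\Phi_i\cup S)$-cell, so $\langle f_{i,S}\rangle_\pi\le44\psi r$ by Assumption 1. Let $Q_i=\hat p_{i,\hat S}$. Then $h^2(Q_i,P_i)\le f_{i,\hat S}$ and $K_{i,S}\le4\sum_t(f_{i,S}+f_{i,\hat S})(Z_t)$. Now (iii) follows from (7). ∎

From here on we condition on part 1 and assume that the conclusions of Lemma 3 hold.

### B.3 Error due to Simulating in the Pilot Model

**Lemma 4.** Let $\zeta_i=\max_{p\in\mathcal B_i}|\hat\theta_i(p)-\theta_i(p)|$. With probability $1-O(\delta)$, we have $\sum_i\zeta_i=O(\epsilon)$ and $|\hat{\mathbb E}G-\mathbb E_{\mathbb Q}G|\le\epsilon$.

*Proof.* Estimating $g$ by Monte Carlo changes each $\hat\theta_i(p)$ by at most $\epsilon/D$, so we may treat $g$ as exact. Let $L=\min\{\mathbb P/\mathbb Q,4\}$ and $\omega^0=\min\{1,4L\}$. By Hoeffding's inequality and a union bound, with probability $1-O(\delta)$ the simulated average of each of the following is within $\xi$ of its $\mathbb Q$-mean:
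$$G,\quad\omega^0,\quad(1-\sqrt L)^2,\quad(\sigma^2-B)_+,\quad\omega^0K_{i,S},\quad LK_{i,S},\quad L\sum_t1\{(Z_t)_S=c\}\,g_{t,i}(y).$$
Indeed, there are $O(De^{2\kappa})$ such functions, each bounded by $O(TD)$.

Since $\omega^0\mathbb Q\le4\mathbb P$, Lemma 3(iii) shows that $\omega^0$ is feasible for (1). By (4) and Lemma 1,
$$\mathbb E_{\mathbb Q}(1-\omega^0)=\sum(\mathbb Q-4\mathbb P)_+=O(\eta),\qquad \mathbb E_{\mathbb Q}(1-\sqrt L)^2\le h^2(\mathbb P,\mathbb Q)=O(\eta).$$
Optimality of $\omega$ then gives
$$\hat{\mathbb E}(\sqrt\omega-\sqrt L)^2\le2\hat{\mathbb E}(1-\omega)+2\hat{\mathbb E}(1-\sqrt L)^2=O(\eta). \tag{8}$$

Let $p_i\in\mathcal B_{i,S_i}$ attain $\zeta_i$, and let $K=\sum_iK_{i,S_i}$. Then $\sum_{t,i}h^2(p_i,Q_i)(Z_t)\le K$. By (5) and Cauchy–Schwarz, on every trajectory,
$$\sum_i|F_i(p_i)|\le2\sigma\sqrt K+K\le\sigma^2+2K. \tag{9}$$
Also $\mathbb E_{\mathbb P}K\le\eta$. By (1) and $L\mathbb Q\le\mathbb P$, we have $\hat{\mathbb E}[(\omega+L)K]=O(\eta)$.

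We pass from $\theta_i$ to $\hat\theta_i$ in three moves. For each, we bound the sum over $i$ of the absolute changes.

*Replace $\mathbb P$ by $L\mathbb Q$.* The difference is the measure $(\mathbb P-4\mathbb Q)_+\le\mathbb P$, whose mass is $O(\eta)$. By (9) and Lemma 2, the change is at most
$$O(B\eta)+\mathbb E_{\mathbb P}(\sigma^2-B)_++2\eta=O(\epsilon).$$

*Replace $\mathbb E_{\mathbb Q}$ by $\hat{\mathbb E}$.* The functionals have at most $DA\Gamma^{m+1}$ coefficients in total, and each moves by at most $\xi$. The change is at most $\eta$.

*Replace $L$ by $\omega$.* Factoring $\omega-L=(\sqrt\omega-\sqrt L)(\sqrt\omega+\sqrt L)$ gives
$$|\omega-L|\,(2\sigma\sqrt K+K)\le(\sqrt\omega-\sqrt L)^2\sigma^2+3(\omega+L)K .$$
By (8), the average of the right side is at most $O(B\eta)+4\hat{\mathbb E}(\sigma^2-B)_++O(\eta)=O(\epsilon)$. ∎

### B.4 Error due to Unknown Parents

We now also condition on the simulation, and assume that the conclusions of Lemma 4 hold.

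**Lemma 5.** With probability $1-O(\delta)$, $\big|\sum_i(\tilde\theta_i-\hat\theta_i(P_i))\big|=O(\epsilon)$.

*Proof.* **Ideal weights.** For $S\in\mathcal S_i$, let $U=\Phi_i\cup S$. On $U$-cells define
$$w^*_{i,S}(c,y)=\frac{\mathbb E_{\mathbb P}\sum_t1\{(Z_t)_U=c\}\,g_{t,i}(y)}{\langle1\{z_U=c\}\rangle_b}.$$
By Assumption 1, $|w^*_{i,S}|\le\psi$, and $\theta_i(q)=\langle w^*_{i,S}\cdot q\rangle_b$ for every table $q$ on $U$. By Cauchy–Schwarz,
$$\langle1\{z_U=c\}\rangle_b\;w^*_{i,S}(c,y)^2\le\psi\,\mathbb E_{\mathbb P}\sum_t1\{(Z_t)_U=c\}\,g_{t,i}(y)^2 .$$
Multiply by $P_i(y|c)$ and sum over $c,y$ to get $\langle(w^*_{i,S})^2\cdot P_i\rangle_b\le\psi s_i$. Then (4) and Lemma 3(ii) give $\langle(w^*_{i,S})^2\cdot\bar Q_i\rangle_b\le2\psi s_i+O(\psi^2r)$. By (6), with probability $1-O(\delta)$, for all $i$ and $S$,
$$\beta\langle(w^*_{i,S})^2\cdot\bar Q_i\rangle_3\le4\epsilon s_i+O(\psi r),\qquad\langle h^2(P_i,Q_i)\rangle_3=O(r). \tag{10}$$

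**Uniform deviations.** For $p,p'\in\mathcal B_i$ and $S\in\mathcal S_i$, let $f$ be any of the functions
$$w_{p,p'}\cdot(P_i-p),\qquad w_{p,p'}\cdot(P_i-p'),\qquad w^*_{i,S}\cdot(p-p').$$
Then $|f|\le2\psi$, and $\langle f^2\rangle_b=O(\psi^2r)$ by (5) and Lemma 3(ii). So the sum of $f$ over a trajectory is bounded by $2\psi T$ and has second moment $O(T\psi^2r)$. By Bernstein's inequality, for any $x=O(\kappa)$ and except with probability $2e^{-x}$,
$$|\langle f\rangle_k-\langle f\rangle_b|=O\big(\psi\sqrt{Trx/n}+\psi Tx/n\big)=O(\psi r). \tag{11}$$

Moving each entry of $p,p'$ by at most $\epsilon/(n^2\Gamma)$ changes $w_{p,p'}$ by at most $\psi/n$, and changes $f$ by at most $4\psi/n$. Each bracket then changes by at most $4\psi r$. Since $1/\epsilon\le H$, the set $\mathcal B_i^2$ contains a net at this scale of size $e^{O(\kappa)}$. Hence, with probability $1-O(\delta)$, (11) holds for $k=2,3$, all $i$, and all such $f$.

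**One martingale for all variables.** For a pair with solution $p,p'$ and weights $w$, define
$$W_i=\frac1n\sum_{\text{part }3}\sum_t\big[w(Z_t,X_{t+1}(i))-(w\cdot P_i)(Z_t)\big],\qquad J_i=\frac\beta2\langle w^2\cdot\bar Q_i\rangle_3 .$$
Then
$$\Xi_i=\hat\theta_i(p)+\langle w\cdot(P_i-p)\rangle_3+W_i+J_i. \tag{12}$$

Condition on part 2 and fix one pair for each $i$, with weights $w_i$. The terms of $n\sum_iW_i$, ordered by trajectory, time and variable, are martingale differences. They are bounded by $2\psi$ and have conditional variances at most $w_i^2\cdot P_i$. Multiply them by $\pm\beta/4$, and use $\mathbb Ee^X\le e^{\mathbb EX^2}$ for centered $X$ with $|X|\le1$. Except with probability $2e^{-x}$,
$$\Big|\sum_iW_i\Big|\le\frac\beta4\sum_i\langle w_i^2\cdot P_i\rangle_3+\frac{4x}{\beta n}.$$
By (4) and (10), $\frac\beta4\langle w_i^2\cdot P_i\rangle_3\le J_i+O(\psi r)$. Take $x=\Lambda+\ln(1/\delta)$ and use (7). With probability $1-O(\delta)$,
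$$\Big|\sum_iW_i\Big|\le\sum_iJ_i+O(\epsilon) \tag{13}$$
holds for all choices of pairs of the form $(\Phi_i,S_i)_{i\le D}$ or $(S_i,\Phi_i)_{i\le D}$. There are at most $2e^\Lambda$ such choices.

**Case 1 (the first set is true).** Consider the pair $(\Phi_i,S_i)$. The objective (2) is convex and differentiable, and $P_i$ is a feasible value of $p$. First-order optimality gives
$$\langle w\cdot(P_i-p)\rangle_2\ge\hat\theta_i(P_i)-\hat\theta_i(p).$$
By (11) and (12),
$$\Xi_i(\Phi_i,S_i)\ge\hat\theta_i(P_i)+W_i+J_i-O(\psi r). \tag{14}$$

**Case 2 (the second set is true).** Consider the pair $(S_i,\Phi_i)$, and write $w^*=w^*_{i,S_i}$. Now $P_i$ is a feasible value of $p'$, so
$$\langle w\cdot(P_i-p')\rangle_2\le\hat\theta_i(P_i)-\hat\theta_i(p').$$
Write $P_i-p=(P_i-p')-(p-p')$ in (12) and use (11):
$$\Xi_i\le\hat\theta_i(P_i)+\big[\hat\theta_i(p)-\hat\theta_i(p')\big]-\langle w\cdot(p-p')\rangle_3+W_i+J_i+O(\psi r).$$
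Both $p$ and $p'$ are tables on $\Phi_i\cup S_i$. So by (11), the square bracket is at most $\langle w^*\cdot(p-p')\rangle_3+2\zeta_i+O(\psi r)$. Since $w$ is the inner maximizer in (2) and $|w^*|\le\psi$, at every $z$ we have
$$(w^*-w)\cdot(p-p')\le\beta\big((w^*)^2-w^2\big)\cdot\bar Q_i .$$
Together with (10), this gives
$$\Xi_i(S_i,\Phi_i)\le\hat\theta_i(P_i)+W_i-J_i+2\zeta_i+4\epsilon s_i+O(\psi r). \tag{15}$$

**Combining the cases.** Since $\Phi_i\in\mathcal S_i$,
$$\min_{S}\Xi_i(\Phi_i,S)\le\tilde\theta_i\le\max_S\Xi_i(S,\Phi_i).$$
Sum (14) over $i$ at the minimizers, and sum (15) at the maximizers. Then apply (13). What remains is $O(\epsilon+D\psi r+\sum_i\zeta_i+\epsilon\sum_is_i)$, which is $O(\epsilon)$ by (7) and Lemmas 2 and 4. ∎

### B.5 Proof of Theorem 1

By Lemma 2,
$$\frac{\tilde\nu-\nu}T=(\hat{\mathbb E}G-\mathbb E_{\mathbb Q}G)+\sum_i\big(\tilde\theta_i-\hat\theta_i(P_i)\big)+\sum_i\big(\hat\theta_i(P_i)-\theta_i(P_i)\big).$$
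By Lemmas 3, 4 and 5, each of the three terms is $O(\epsilon)$ with probability $1-O(\delta)$. Dividing $\epsilon$ and $\delta$ by an absolute constant changes only the constant in (3).

For the running time, note that (3) bounds $\psi$, $1/\epsilon$ and $\ln(1/\delta)$ by $H$. Step 2 uses polynomially many rollouts and one linear program. The inner maximum in (2) is a sum of Huber functions, so Step 3 solves at most $\sum_i|\mathcal C_i|^2$ convex quadratic programs of polynomial size. As usual, we count a call to $\rho$, $\pi$ or $R$ as one operation and ignore the rounding of square roots and logarithms. ∎

## C Proofs of the Lower Bounds

Notation in this appendix is local.

All constructions share one device. The actions are *win*, *lose*, and $A-2$ *probes*. Only *win* is rewarded, with reward $1$. Two parentless variables form a register that holds the type of the last action, or *start*. When the register reads *win* or *lose*, both policies repeat that action. The target never wins at time $0$, so
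$$\nu=(T-1)\Pr\nolimits_\pi(a_1=\textit{win}).$$
To *toss* means to choose *win* or *lose* by a fair coin. Unused variables are constant. Since $\psi(U)$ increases with $U$, we may assume that $U$ contains the register when checking coverage.

For bits $x\in\{\pm1\}^d$, let $\chi_S(x)=\prod_{j\in S}x_j$. Let $u$ be the uniform law, and let a subscript $U$ denote the marginal on the bits in $U$. In C.1 and C.2 the register begins at *start*, only one probe is used, and every other action redraws the bits from $u$.

### C.1 Proof of Proposition 1

Take $2m$ bits, initially uniform, and split them into halves $S$ and $S'$. A probe sets the first bit to $\chi_S(x)$ in one model and to $\chi_{S'}(x)$ in the other. It redraws the remaining bits.

At the start, the behavior policy probes with probability $1/2$ if $\chi_S=\chi_{S'}$. Otherwise, and after a probe, it tosses. The two models therefore generate the same data. The target probes if $\chi_S=1$ and $\chi_{S'}=-1$, and loses otherwise. After a probe it wins exactly when the first bit is $1$. The two values are $(T-1)/4$ and $0$.

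Any $2m-1$ bits are independent of $\chi_S\chi_{S'}$. So on the cells (*start*, *probe*) and (*start*, *lose*), the behavior occupancy is at least $u_U/4$ and the target occupancy is at most $u_U$. After a probe, each action has behavior occupancy $u_U/8$ and target occupancy at most $u_U/2$. For a repeated action, the occupancies are at least $(T-1)u_U/4$ and at most $(T-1)u_U$. All ratios are at most $4$. ∎

### C.2 Proof of Theorem 2(a)

Let $d\in\{D-2,D-3\}$ be odd, and let $M=\binom dm$. For large $C_0$ we have $M\ge(d/m)^m\ge2^{16m}$ and $\ln M\ge\frac m2\ln d$. Also $M\ge\binom d2\ge d^2/4$.

**Lemma 6.** There are a law $\mu$ on $\{\pm1\}^d$ and a family $\mathcal F$ of at least $M^{3/4}/2$ sets of size $m$ with two properties. First, $\chi_S=1$ almost surely under $\mu$ for all $S\in\mathcal F$. Second, $\mu_U\le2^{17}u_U$ whenever $|U|\le2m$.

*Proof.* Let $k=\lceil\frac14\log_2M\rceil\ge4m$, and draw $v_1,\dots,v_d$ uniformly from $\mathbb F_2^k$. A given set of $2m$ of these vectors satisfies $17$ independent linear relations with probability at most $2^{17(2m-k)}\le2^{-8.5k}$. There are at most $M^2\le2^{8k}$ such sets. So for some choice of the vectors, every $2m$ of them have rank at least $2m-16$.

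By pigeonhole, some $v$ equals $\sum_{j\in S}v_j$ for at least $M2^{-k}\ge M^{3/4}/2$ sets $S$ of size $m$. These form $\mathcal F$. Let $x_j=(-1)^{v_j^\top s}$. For uniform $s\in\mathbb F_2^k$, any $2m$ of these bits have law at most $2^{16}u_U$. Let $\mu$ be the law of $x$ given $v^\top s=0$. This event has probability at least $1/2$, and on it $\chi_S(x)=1$ for all $S\in\mathcal F$. ∎

**Instances.** The bits start from $\rho=(\mu+u)/2$. A probe redraws them independently, giving bit $i$ the mean $\gamma\chi_{S_i}(x)$. Under the null, $\gamma=0$. Under the alternative, $\gamma=C'\epsilon/\sqrt d\le1/\sqrt d$ for a large constant $C'$, and the $S_i$ are independent and uniform in $\mathcal F$.

At the start, the target probes with probability $\mu(x)/(2\rho(x))$ and loses otherwise. After a probe it wins exactly when the majority of the bits is $+1$. At the start, the behavior policy probes with probability $q\,u(x)/(2\rho(x))$, where $q=2^{17}/\psi\le1/2$. Otherwise, and after a probe, it tosses.

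**Coverage.** On at most $2m$ bits, the occupancies are as follows.

| Register, action | Target, at most | Behavior, at least |
|---|---|---|
| *start*, *probe* | $\mu_U/2$ | $q\,u_U/2$ |
| *start*, *lose* | $\rho_U$ | $\rho_U/4$ |
| *probe*, *win* or *lose* | $(1+\gamma)^{2m}u_U/2$ | $q(1-\gamma)^{2m}u_U/4$ |
| repeated action | $(T-1)u_U$ | $(T-1)u_U/4$ |

Since $\gamma m\le m/\sqrt d$ is small, all ratios are at most $\psi$.

**Separation.** Under the alternative, the target probes with probability $1/2$, and then every bit has mean $\gamma$. The probability of a positive majority has derivative
$$\frac d{2^d}\binom{d-1}{(d-1)/2}(1-\gamma^2)^{(d-1)/2}=\Omega(\sqrt d)\qquad\text{for }0\le\gamma\le1/\sqrt d .$$
So for large $C'$, the value exceeds that of the null by more than $2\epsilon T$. The estimator thus forces the two data laws to be at total variation distance at least $1/2$.

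**Indistinguishability.** We use the second moment method (Ingster & Suslina, 2003). The data contain $N\sim\mathrm{Bin}(H,q/2)$ probes, at independent uniform inputs $x^1,\dots,x^N$. Only the outputs of the probes depend on the hypothesis. Given the inputs, the output sequences of different bits are independent under both hypotheses, so their KL divergences add. For one bit,
$$\mathrm{KL}\le\mathbb E_{S,S'}\prod_{j\le N}\big(1+\gamma^2\chi_S(x^j)\chi_{S'}(x^j)\big)-1,$$
since the right side is the chi-square divergence. Here $S,S'$ are independent and uniform in $\mathcal F$. Averaged over the inputs, the product equals $1$ unless $S=S'$. The total divergence is therefore at most
$$\frac{d\;\mathbb E(1+\gamma^2)^N}{|\mathcal F|}\le4M^{-1/4}e^{Hq\gamma^2/2}.$$
If $Hq\gamma^2\le\frac14\ln M$, this is at most $4M^{-1/8}\le1/4$. Pinsker's inequality then gives total variation below $1/2$, a contradiction. Hence $H>\ln M/(4q\gamma^2)=\Omega(\psi Dm\ln D/\epsilon^2)$. ∎

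### C.3 Proof of Theorem 2(b)

We use moment matching (Wu & Yang, 2016), as Ma et al. (2021) did for bandits. The factor $T$ arises because the behavior policy visits cells in rare, long bursts.

**Instances.** Let $d=\lfloor D/4\rfloor$. A *label* $l=(i,v,a)$ consists of $i\in[d]$, $v\in(\Gamma\setminus\{0\})\times\Gamma^{m-1}$ and a probe $a$. There are $L=\Theta(DA\Gamma^m)$ labels. The state stores its label in variables that never change:

- $d$ selectors, of which the $i$-th holds $v(1)$ and the others hold $0$;
- $m-1$ shared variables that hold the rest of $v$;
- $\lceil\log_2A\rceil$ variables that hold $a$.

There are also $d$ output bits. The parents of output $i$ are selector $i$ and the shared variables. If they hold $v$ with $v(1)\ne0$, and probe $a$ is played, the output becomes $1$ with probability $\frac12+\frac14s_{(i,v,a)}$, where $s_{(i,v,a)}\in\{\pm1\}$. In all other cases it becomes $0$.

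With probability $1-\alpha$, where $\alpha=33\epsilon$, the initial register reads *lose* and all other variables are $0$. Otherwise the label is uniform, its output is a fair bit, the other outputs are $0$, and the register reads *probe*.

From a labeled state, the target plays the label's probe at time $0$. At time $1$ it wins exactly when the output is $1$. So $\nu=(T-1)\alpha(\frac12+\frac14\bar s)$, where $\bar s$ is the average sign. At time $0$ the behavior policy starts a *burst* with probability $q_l\in[q,1/2]$, where $q=2/(\psi T)$. In a burst it plays the label's probe $T$ times. Otherwise it tosses.

**Coverage.** Fix a label and an output value, and measure occupancy in units of $\alpha/L$. On (*probe*, *probe*) the target has $1/2$ and the behavior policy has at least $qT/4$. On (*probe*, *win* or *lose*) they have at most $3/4$ and at least $1/8$. For repeated actions the ratio is at most $4$. So even the whole state has coverage coefficient at most $\psi$.

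**Priors.** Let $k=\lceil\log_2(8L)\rceil$ and $b=4k^2$. The hypothesis on $\psi T$ gives $qb\le1/2$. For a polynomial $f$ of degree at most $k$, Markov's inequality for derivatives gives $\|f'\|_{[0,b]}\le\frac12\|f\|_{[0,b]}$ in the supremum norm. Hence $|f(0)|\le2\|f\|_{[1,b]}$. By the Hahn–Banach theorem, there is a signed measure $\varsigma$ on $[1,b]$ with
$$1\le\|\varsigma\|\le2,\qquad\int d\varsigma=1,\qquad\int x^j\,d\varsigma=0\quad(1\le j\le k).$$
Independently for each label, draw $x_l$ from $|\varsigma|/\|\varsigma\|$ and set $q_l=qx_l$. Let $s_l$ be the sign of $\varsigma$ at $x_l$ under the first prior, and the opposite sign under the second.

The mean sign is at least $1/2$ under the first prior and at most $-1/2$ under the second. By Hoeffding's inequality, $\bar s\ge1/4$ under the first and $\bar s\le-1/4$ under the second, each except with probability $e^{-L/32}$. The values then differ by at least $T\alpha/16>2\epsilon T$. Since $L$ is large, the estimator forces total variation greater than $1/8$ between the two data laws.

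**Indistinguishability.** Condition on the initial states, so that the labels are independent. Reveal $s_l$ whenever label $l$ has a burst. Given the burst patterns and the revealed signs, the rest of the data has the same law under both priors.

Suppose $N$ trajectories carry label $l$. The pattern with no burst has the same probability under both priors. A pattern with $j\ge1$ bursts contributes at most $|\int(qx)^j(1-qx)^{N-j}d\varsigma|$ to the total variation. Expand in powers of $x$. Degrees $1$ to $k$ integrate to zero. Summed over patterns, the absolute coefficients are at most those of $(1+2qx)^N$. So this label contributes at most $\sum_{j>k}\binom Nj(2qb)^j$, where we have used the normalization of the prior by $\|\varsigma\|$.

Now $N\sim\mathrm{Bin}(H,\alpha/L)$, so $\mathbb E\binom Nj\le(H\alpha/L)^j/j!$. If $2qbH\alpha\le L$, the total variation over all labels is at most $L\sum_{j>k}1/j!\le L2^{-k}\le1/8$, a contradiction. Hence $H>L/(2qb\alpha)=\Omega(\psi TL/(\epsilon\ln^2L))$. ∎

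## D Proof of Theorem 3

We follow the greedy argument of Hallak et al., but give each cell its own confidence radius in place of a common threshold.

**Concentration.** Keep one uniformly random transition from each trajectory. These $H$ samples are i.i.d. Let $\bar b(c)$ be the probability of cell $c$, let $N(c)$ be its count, and set $\mathrm{rad}(c)=\min\{2,\sqrt{2\lambda/N(c)}\}$.

The empirical law of $N$ i.i.d. symbols has $L_1$ error at least $x$ with probability at most $2^\Gamma e^{-Nx^2/2}$ (Weissman et al., 2003). Consider all $i$, and all cells on a subset of $\Phi_i$ with at most one further variable. There are at most $D^2A(2\Gamma)^{m+1}$ of these. With probability $1-\delta$, on each of them the empirical conditional law is within $\mathrm{rad}(c)$ of $P_i^b$.

By Chernoff's bound, with probability $1-\delta$, every $\Phi_i$-cell with $H\bar b(c)\ge8\lambda$ has $N(c)\ge H\bar b(c)/2$. Then every $\Phi_i$-cell satisfies
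$$\bar b(c)\,\mathrm{rad}(c)^2\le32\lambda/H. \tag{16}$$

**The algorithm.** For each $i$, start from $\Psi=\emptyset$. The score of $j\notin\Psi$ is the maximum, over observed $(\Psi\cup\{j\})$-cells $c$, of the empirical influence of $j$ minus $2\,\mathrm{rad}(c)$. While the best score exceeds $C_2$, add the best variable to $\Psi$. Return the empirical table $\hat P_i$ on the final set $\hat\Phi_i$, uniform on unobserved cells.

**Only parents are added.** While $\Psi\subseteq\Phi_i$, the quantity maximized in the score lies between $I_i-4\,\mathrm{rad}(c)$ and $I_i$. Let $I^*\ge0$ be the largest influence of a non-parent, so that non-parents score at most $I^*$.

Suppose a strong parent is missing, and take $k$ from Assumption 2(1). The most frequent $(\Psi\cup\{k\})$-cell has count at least $H/(A\Gamma^m)$, so $4\,\mathrm{rad}<C_1-C_2$ there. Thus $k$ scores more than $I^*+C_2$, and the algorithm adds a parent. If no strong parent is missing, then $I^*\le C_2$ and no non-parent is added. By induction, $\Phi_i^s\subseteq\hat\Phi_i\subseteq\Phi_i$. This proves the claim about exact recovery.

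**Omitted parents.** Fix $z$ reachable under $\pi_b$ whose cell $c=z_{\Phi_i}$ was observed. Coarser cells have smaller radii. So at termination, every omitted parent $j$ has $I_i(j|\hat\Phi_i;z)\le C_2+4\,\mathrm{rad}(c)$.

Add the omitted parents one at a time, always choosing the one with the largest true influence at $z$. By Assumption 2(3), each influence exceeds the previous one by at most $C_3$. The triangle inequality gives
$$\|P_i(\cdot|z)-\hat P_i(\cdot|z)\|_1\le mC_2+m^2C_3+(4m+1)\,\mathrm{rad}(z_{\Phi_i}).$$
Both sides depend only on $z_{\Phi_i}$, and the bound is trivial for unobserved cells. It therefore holds for all $z$.

**The value.** Coupling the two models variable by variable gives $|\tilde\nu-\nu|\le T\sum_i\langle\|P_i-\hat P_i\|_1\rangle_\pi$. By Cauchy–Schwarz and (16),
$$\langle\mathrm{rad}(z_{\Phi_i})\rangle_\pi\le\sqrt{T\psi_i\,\langle\mathrm{rad}(z_{\Phi_i})^2\rangle_b}\le T\sqrt{32\psi_iA\Gamma^m\lambda/H}.$$
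Summing over $i$ completes the proof. ∎
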